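\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Out}{\mathit{Out}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Law}{Law}
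\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title[Conditions for concentration in neural networks]{Necessary and sufficient conditions for concentration in multilayer feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We consider feedforward neural networks with $n$ input neurons, a fixed number of layers, and activations built from aggregation functions such as average and maximum. Koponen proved that the output concentrates at a constant if the inputs are independent and identically distributed, the widths are polynomial in $n$, and all neurons of a layer have asymptotically the same distribution of weights. We determine exactly how much dependence between the inputs this conclusion tolerates. It holds for all such networks if and only if $O(\log n)$ random yes/no questions about the input asymptotically do not help to predict the answer to one more. We give corresponding criteria for every other growth rate of the width and for exponentially small error probability. For a stationary random image, all such networks of subexponential width concentrate if and only if a pixel is independent of the Pinsker $\sigma$-algebra. The criteria come from upper and lower bounds which allow every input neuron its own distribution and every hidden neuron its own distribution of weights.
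\end{abstract}

\maketitle

\section{Introduction}

\noindent
A large artificial neural network (NN) has too many weights to be understood by inspection, so it is useful to know when its output can be predicted from coarse information. Koponen \cite{Kop} studied this for fully connected feedforward NNs with $n$ input neurons, $\rho$ layers and one output neuron. In her model a neuron of layer $i$ gets the value
\[
F_i\big(g_i(v_1, w_1), \ldots, g_i(v_k, w_k)\big).
\]
Here $v_1, \ldots, v_k$ are the values in the previous layer, $w_1, \ldots, w_k$ are the incoming weights, $g_i$ is continuous, and $F_i$ is a continuous aggregation function, for example the maximum. She makes three assumptions:
\begin{enumerate}
\item[(I)] the inputs are independent and have a common density;
\item[(II)] the incoming weights of every neuron in layer $i$ asymptotically follow one continuous density, which depends only on $i$;
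\item[(III)] the widths of the layers are bounded by a polynomial in $n$.
\end{enumerate}
Her conclusion \cite[Theorem~3.3]{Kop} is that there is a constant from which the output differs by more than a given $\eps > 0$ with probability at most $e^{-cn}$. She singles out (I) as probably the most restrictive assumption, and asks for extensions to dependent inputs, to weight distributions that vary within a layer, and to inputs arranged in a grid, such as images.

This article addresses all three questions. Everything is governed by one measure of dependence. A {\em probe} is a question ``is the value of input neuron $k$ larger than $\theta$?'', where $k$ and $\theta$ are uniformly random. Let $\Pi_n(t)$ be the amount by which the answers to $t$ probes change the probability of ``yes'' for a further probe, averaged over that probe (Definition~\ref{probes}). For independent inputs $\Pi_n(t) \leq t/n$. We say that a sequence of NNs {\em concentrates} if its output converges in probability to a constant.

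\medskip

\noindent
{\bf Main result, in a simplified formulation.} {\em
Let all input neurons have the same distribution, with any dependence between them. Consider sequences of NNs that satisfy (II), where the limit distributions need not have densities.
\begin{enumerate}
\item All sequences of polynomial width concentrate if and only if, for every $C > 0$, $\Pi_n(\lceil C \log n \rceil) \to 0$ in probability. For width $e^{O(s_n)}$, where $s_n \to \infty$, the same holds with $s_n$ in place of $\log n$.
\item All sequences that aggregate by averages concentrate, whatever their widths, if and only if $\Pi_n(1) \to 0$ in probability.
\item All sequences of polynomial width, or equivalently of width $e^{o(n)}$, concentrate with exponentially small error probability if and only if for every $\delta > 0$ there is $c > 0$ such that $\PP(\Pi_n(\lceil cn \rceil) > \delta) \leq e^{-cn}$ for large $n$.
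\end{enumerate}
In each case the limit is the same as for independent inputs.}

\medskip

\noindent
The precise statement is Theorem~\ref{characterization}. It is derived from Theorem~\ref{bounds}, which concerns a single NN and assumes none of (I)--(III). That theorem gives, for every $t$,
\[
\PP\big(|\text{output} - \psi| > \eps\big) \ \leq \ \PP\big(\Pi_n(t) > \delta\big) + C m e^{-\delta t},
\]
and a converse bound for $m = 2^t$. Here $m$ is the width of the second layer, and $\psi$ is computed from the weights and the distributions of the individual inputs. All other widths are unrestricted, as are all weights after the second layer. If $F_2$ is the average, then the weights into the second layer are unrestricted too. For general $F_2$ we have to exclude isolated outliers, and Example~\ref{necessity of thickness} shows that this is unavoidable.

The criteria cover strongly dependent inputs. At polynomial width, each input neuron may depend in any way on $o(n/\log n)$ others, and this bound is sharp (Example~\ref{local dependence}). If the input is a box cut from a stationary random field on $\ZZ^d$, then concentration at all subexponential widths is equivalent to independence of one pixel from the zero entropy part of the field (Theorem~\ref{images}). No rate of mixing is needed, so the plus phase of the Ising model is covered at every temperature. Finally, when $F_2$ is the average, {\em every} input distribution gives concentration after conditioning on $O(\log m)$ questions, chosen without knowledge of the weights (Corollary~\ref{pinning}).

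\subsection*{Related work and further research}

The closest work is \cite{Kop}, from which we take the model; it builds on \cite{KopCont}. Asymptotically constant outputs, and other convergence and concentration results, have been established for graph neural networks \cite{AIC, ABCF, CKTV} and for real-valued logics \cite{ABL, BZ}. Those articles treat particular models of random graphs, while we characterize the input distributions for which concentration holds. Limits to the expressive power of dense NNs with bounded weights are obtained in \cite{RJL} from the weak regularity lemma.

Several of our tools have a history. Conditioning on randomly chosen coordinates is the idea of the pinning lemma of Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}, and the proof of Corollary~\ref{pinning} is their increment argument applied to blocks of probes. See \cite{Aus, AL} for related work on approximate independence. That approximate pairwise independence implies approximate independence of boundedly many random coordinates is known from Bapst and Coja-Oghlan \cite{BC}; Lemma~\ref{one probe} is a version of this. Wasserstein and Hausdorff continuity are used to describe average and maximum pooling in \cite{BH}. Theorem~\ref{images} is in the spirit of the theorem of Rudolph and Weiss \cite{RW} that completely positive entropy implies uniform mixing. We prove it directly, using Maurey's sampling argument \cite{Pis}.

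Our criteria concern classes of NNs; a particular sequence may concentrate although they fail. It remains to describe the output distribution when the second layer takes maxima and its weights have outliers. It also remains to find the best exponents in the exponential bounds.

\subsection*{Preliminaries}

We write $[n] := \{1, \ldots, n\}$ and $\II := [-1, 1]$. All values and weights lie in $\II$; the interval $[-\mathfrak{m}, \mathfrak{m}]$ of \cite{Kop} is reduced to this by scaling. A {\em measure} is a Borel probability measure on $\II$. The Wasserstein distance
\[
d_W(\nu, \nu') := \sup_h \Big| \int h \, d\nu - \int h \, d\nu' \Big| = \int_{-1}^1 \big|\nu((\theta, 1]) - \nu'((\theta, 1])\big| \, d\theta,
\]
where $h$ ranges over the 1-Lipschitz functions with $h(0) = 0$, metrizes weak convergence. By the Arzel\`a--Ascoli theorem we can fix, for each $\gamma > 0$, a finite nonempty set $\mcH_\gamma$ of such functions so that, for all $\nu, \nu'$,
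\begin{equation}\label{net}
d_W(\nu, \nu') \leq \gamma + \max_{h \in \mcH_\gamma} \Big| \int h \, d\nu - \int h \, d\nu' \Big|.
\end{equation}
With $d_H$ denoting the Hausdorff distance, put
\[
d_*(\nu, \nu') := \max\big\{ d_W(\nu, \nu'), \ d_H(\supp \nu, \supp \nu') \big\}.
\]
The length of a finite sequence $\bar{q}$ is $|\bar{q}|$, and its empirical measure, which gives mass $1/|\bar{q}|$ to each entry, is $e(\bar{q})$. Shannon entropy in bits is denoted by $\Ent$. We use Hoeffding's bound \cite{Hoe} in the following form.

\begin{lem}\label{hoeffding}
Let $Y_1, \ldots, Y_t$ be independent random variables with values in $\II$, and let $R = \frac{1}{t}\sum_s (\EE Y_s - Y_s)$. Then $\EE e^{aR} \leq e^{a^2/(2t)}$ for all real $a$.
\end{lem}

\section{Aggregation functions}

\noindent
An {\em aggregation function} maps finite nonempty sequences from $\II$ to $\II$ and is invariant under reordering of the entries. We distinguish three degrees of continuity.

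\begin{defin}\label{continuity notions}{\rm
Let $F$ be an aggregation function.\\
(a) $F$ is {\em stable} if for every $\eps > 0$ there is $\delta > 0$ such that $|F(\bar{q}) - F(\bar{r})| \leq \eps$ whenever $|\bar{q}| = |\bar{r}|$ and $\max_k |q_k - r_k| \leq \delta$.\\
(b) $F$ is {\em regular} if it is stable and for every $\eps > 0$ there are $\delta > 0$ and $N$ such that $|F(\bar{q}) - F(\bar{r})| \leq \eps$ whenever $|\bar{q}|, |\bar{r}| \geq N$ and $d_*(e(\bar{q}), e(\bar{r})) \leq \delta$.\\
(c) $F$ is {\em averaging} if it satisfies (b) with $d_W$ in place of $d_*$.
}\end{defin}

\noindent
Averaging functions are regular. It is immediate that the average $\av$ is averaging, that $\max$ and $\min$ are regular, and that the median is stable. Each class is closed under applying a continuous function $\II \to \II$ to the result.

In \cite[Definition~2.2]{Kop}, $F$ is called {\em continuous} if it is stable and satisfies the next condition, in which $\delta < 1$ is understood.
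\begin{enumerate}
\item[(K)] For every $\eps > 0$ there are $\delta \in (0, 1)$ and $M, N \in \NN^+$ such that $|F(\bar{q}) - F(\bar{r})| \leq \eps$ whenever $|\bar{q}|, |\bar{r}| \geq N$ and there are $\alpha_i \in \{0\} \cup (\delta, 1]$, $-M \leq i < M$, with the following property. In both sequences, the proportion of entries in $[\frac{i}{M}, \frac{i+1}{M}]$ differs from $\alpha_i$ by less than $\delta$, and this proportion is 0 if $\alpha_j = 0$ for all indices $j$ with $|j - i| \leq 1$.
\end{enumerate}
Our results apply to all such functions, by the next lemma. Its proof is the same if the intervals in (K) are taken half-open.

\begin{lem}\label{continuous implies regular}
A stable aggregation function that satisfies (K) is regular.
\end{lem}

\noindent
{\bf Proof.}
Otherwise there are $\eps > 0$ and sequences $\bar{q}^j, \bar{r}^j$ of length at least $j$ such that $d_*(e(\bar{q}^j), e(\bar{r}^j)) \to 0$ and $|F(\bar{q}^j) - F(\bar{r}^j)| > 3\eps$. By compactness we may assume that both empirical measures converge weakly to some $\nu$, and that both supports converge in $d_H$ to a compact set $K$. Let $\eta$ witness stability for $\eps$, and let $\delta, M, N$ witness (K) for $\eps$.

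Choose $z_1 < \ldots < z_s$ in $K$ so that each point of $K$ is within $\eta/4$ of one of them. Cut $\II$ into intervals $J_1, \ldots, J_s$ at points that are not atoms of $\nu$, the $l^{th}$ cut lying strictly between $z_l$ and $z_{l+1}$ and within $\eta/4$ of their midpoint. Round every entry in $J_l$ to $z_l$. For large $j$ every entry is within $\eta/2$ of $\{z_1, \ldots, z_s\}$. So rounding moves it by at most $\eta$, and $F$ changes by at most $\eps$. Moreover, for large $j$ every $z_l$ occurs in both rounded sequences, and its frequency in both tends to $\nu(J_l)$.

Thus, for large $j$ and each $i$, the proportions $p \leq p'$ of entries of the two rounded sequences in $[\frac{i}{M}, \frac{i+1}{M}]$ satisfy $p' - p < \delta$, and they are both zero or both positive. In the first case put $\alpha_i := 0$. In the second take $\alpha_i$ strictly between $\max(\delta, p' - \delta)$ and $\min(1, p + \delta)$; the former number is smaller than the latter. Now (K) applies to the rounded sequences. Hence $|F(\bar{q}^j) - F(\bar{r}^j)| \leq 3\eps$, a contradiction.
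\hfill $\square$

\begin{lem}\label{extension}
Let $F$ be regular. There is a $d_*$-continuous function $\widehat{F}$ from measures to $\II$ such that for every $\eps > 0$ there are $\delta > 0$ and $N$ with
\[
|\bar{q}| \geq N \ \text{ and } \ d_*(e(\bar{q}), \nu) \leq \delta \quad \Longrightarrow \quad |F(\bar{q}) - \widehat{F}(\nu)| \leq \eps.
\]
If $F$ is averaging, then this holds with $d_W$ in place of $d_*$.
\end{lem}

\noindent
{\bf Proof.}
For each $\nu$ there are $\bar{q}^j$ with $|\bar{q}^j| \to \infty$ and $d_*(e(\bar{q}^j), \nu) \to 0$: take the initial segments of almost any infinite independent sample from $\nu$. By regularity, $F(\bar{q}^j)$ converges to a limit $\widehat{F}(\nu)$ that does not depend on the choice. If $\delta$ and $N$ are as in Definition~\ref{continuity notions}, then passing to the limit shows that $\delta/2$ and $N$ have the required property, and that $|\widehat{F}(\nu) - \widehat{F}(\nu')| \leq \eps$ when $d_*(\nu, \nu') \leq \delta/2$.
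\hfill $\square$

\medskip

\noindent
For example, $\widehat{\av}(\nu)$ is the mean of $\nu$ and $\widehat{\max}(\nu)$ is the largest point of $\supp \nu$.

\section{Model theoretic representation}\label{representation}

\noindent
Following \cite{Kop}, we represent an NN by a finite structure $\mcB$ with real-valued relations, in a signature with unary symbols $L_1, \ldots, L_\rho$ (where $\rho \geq 2$) and a binary symbol $E$. It comes with a {\em design} $\Sigma = (F_i, g_i)_{2 \leq i \leq \rho}$. We assume the following throughout.

\begin{enumerate}
\item[(B1)] The symbols $L_1, \ldots, L_\rho$ are interpreted as the indicators of nonempty sets that partition the domain. These {\em layers} are also denoted by $L_1, \ldots, L_\rho$, and $L_1 = [n]$, $L_\rho = \{o\}$. For $a \in L_{i-1}$ and $b \in L_i$, the {\em weight} from $a$ to $b$ is $w_{ab} := E^\mcB(a, b) \in \II$.

\item[(B2)] Each $g_i : \II^2 \to \II$ is continuous, $F_2$ is a regular aggregation function, and $F_3, \ldots, F_\rho$ are stable aggregation functions.

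\item[(B3)] The {\em state} determined by $x \in \II^n$ is the expansion of $\mcB$ by the unary relation $P$ with $P(k) = x_k$ for $k \in L_1$ and
\[
P(b) = F_i\big( (g_i(P(a), w_{ab}))_{a \in L_{i-1}} \big) \quad \text{ for } b \in L_i, \ i \geq 2.
\]
\end{enumerate}

\noindent
Put $\Out_\mcB(x) := P(o)$. By stability this is a continuous function of $x$. For $b \notin L_1$ let $\omega_b$ be the empirical measure of the incoming weights of $b$.

An {\em input} is any random vector $X = (X_1, \ldots, X_n)$ in $\II^n$. For $b \in L_2$ define
\[
\nu_b := \frac{1}{n} \sum_{k=1}^n \Law\big(g_2(X_k, w_{kb})\big) \qquad \text{and} \qquad \psi_b := \widehat{F}_2(\nu_b).
\]
Define $\psi_b$ in the later layers by the recursion in (B3), with $\psi_a$ in place of $P(a)$. The {\em predicted output} is $\psi(\mcB, X) := \psi_o$. It depends on $X$ only through the distributions of the individual $X_k$.

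The {\em effective width} $m(\mcB)$ is 1 if $\rho = 2$ or $F_3$ is averaging. Otherwise it is $|L_2|$.

\begin{defin}\label{probes}{\rm
Let $\lambda$ be the uniform probability distribution on $[n] \times \II$. A point $u = (k, \theta)$ of this set is a {\em probe}, and its {\em answer} is $Z(u) := \one\{X_k > \theta\}$. Let $u_1, u_2, \ldots$ have distribution $\lambda$ and be independent of each other and of $X$. Let $\mcG_t$ be the $\sigma$-algebra generated by $u_s$ and $Z(u_s)$ for $s \leq t$, and put $p_t(u) := \PP(Z(u) = 1 \mid \mcG_t)$. The {\em predictability} of $X$ from $t$ probes is the random variable
\[
\Pi_X(t) := \int |p_t - p_0| \, d\lambda = \frac{1}{2n} \sum_{k=1}^n d_W\big(\Law(X_k \mid \mcG_t), \Law(X_k)\big).
\]
}\end{defin}

\noindent
Concretely, $t$ fixed probes divide $\II^n$ into at most $2^t$ {\em cells} according to the answers, and $p_t(u) = \PP(Z(u) = 1 \mid X \in A)$ when $X$ falls in the cell $A$. Cells of probability 0 are ignored. We have $0 \leq \Pi_X(t) \leq 1$, and $\EE \Pi_X(t)$ is nondecreasing in $t$ by Jensen's inequality.

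\begin{defin}{\rm
A set $\mcN$ of measures is {\em thick} if for every $r > 0$,
\[
\inf\big\{ \nu((y - r, y + r)) : \nu \in \mcN, \ y \in \supp \nu \big\} > 0.
\]
}\end{defin}

\noindent
For the measures $\omega_b$, thickness says that every weight has a nonvanishing share of the weights of the same neuron close to it. It does not ask different neurons to resemble each other. If all inputs have one fixed distribution, then thickness of the $\omega_b$, $b \in L_2$, implies thickness of the $\nu_b$ (Lemma~\ref{thick sets}).

\begin{theor}\label{bounds}
(a) Let $\Sigma$ be a design and $\mcN$ a set of measures. Suppose that $F_2$ is averaging or that $\mcN$ is thick. For every $\eps > 0$ there are $\delta > 0$ and $C \geq 1$ such that the following holds. If $\mcB$ has design $\Sigma$ and $n \geq C$ input neurons, and $X$ is an input with $\nu_b \in \mcN$ for all $b \in L_2$, then for all $t \in \NN^+$,
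\[
\PP\big(|\Out_\mcB(X) - \psi(\mcB, X)| > \eps\big) \ \leq \ \PP\big(\Pi_X(t) > \delta\big) + C \, m(\mcB) \, e^{-\delta t}.
\]
(b) For every $\delta > 0$ there are $\eps > 0$ and finitely many designs, all with $\rho = 3$, $F_2 = \av$ and $F_3 = \max$, such that the following holds. For all $n, m, t \in \NN^+$ and every input $X$ in $\II^n$, there is $\mcB$ with one of these designs and $|L_2| = m$ such that
\[
\PP\big(|\Out_\mcB(X) - \psi(\mcB, X)| > \eps\big) \ \geq \ \eps \min(1, m2^{-t}) \, \PP\big(\Pi_X(t) > \delta\big).
\]
\end{theor}

\noindent
We turn to sequences of NNs $\mcB_n$, with layers $L_{n, i}$, where the number $n$ of input neurons ranges over an infinite subset of $\NN^+$. Such a sequence is {\em homogeneous} if the next two conditions hold.

\begin{enumerate}
\item[(H1)] All $\mcB_n$ have the same design, all $F_i$ are regular, and $|L_{n, i}| \to \infty$ for $i < \rho$.
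\item[(H2)] There are measures $W_2, \ldots, W_\rho$ such that $\max_{b \in L_{n, i}} d_*(\omega_b, W_i) \to 0$ for each $i \geq 2$.
\end{enumerate}

\begin{rem}\label{source is homogeneous}{\rm
The sequences of \cite{Kop} are homogeneous. Condition (H1) follows from Lemma~\ref{continuous implies regular} and \cite[Remark~3.1]{Kop}. Assumption (A7) of \cite{Kop} says that the proportion of incoming weights in an interval tends to the $W_i$-measure of the interval, uniformly in $b \in L_{n, i}$, and that it is eventually 0 if this measure is 0. The first clause gives convergence in $d_W$, and shows that there are eventually weights near every point of $\supp W_i$. The second shows that eventually no weight is at distance $r$ or more from $\supp W_i$, since such points are covered by finitely many intervals of measure 0. So (H2) holds.
}\end{rem}

\noindent
Let $\mu$ be a measure, and for each $n$ let $X^n$ be an input in $\II^n$ whose coordinates all have distribution $\mu$. Write $\Pi_n := \Pi_{X^n}$ and $\Out_n := \Out_{\mcB_n}(X^n)$. The sequence $\mcB_n$ {\em concentrates} if there is a constant $\psi$ such that $\PP(|\Out_n - \psi| > \eps) \to 0$ for all $\eps > 0$. It {\em concentrates exponentially} if, moreover, for each $\eps > 0$ there is $c > 0$ such that this probability is at most $e^{-cn}$ for all large $n$. For a homogeneous sequence, take independent $\xi \sim \mu$ and $\zeta_i \sim W_i$ and define
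\[
\varphi_2 := \widehat{F}_2\big(\Law(g_2(\xi, \zeta_2))\big), \qquad
\varphi_i := \widehat{F}_i\big(\Law(g_i(\varphi_{i-1}, \zeta_i))\big) \quad (3 \leq i \leq \rho).
\]

\begin{theor}\label{characterization}
Let $\mu$ and $X^n$ be as above.
\begin{enumerate}
\item[(a)] Let $0 < s_n \to \infty$. All homogeneous sequences with $\log |L_{n, 2}| = O(s_n)$ concentrate if and only if $\EE \Pi_n(\lceil C s_n \rceil) \to 0$ for every $C > 0$.

\item[(b)] All homogeneous sequences in which $\rho = 2$ or $F_3$ is averaging concentrate if and only if $\EE \Pi_n(1) \to 0$.

\item[(c)] All homogeneous sequences with $\log |L_{n, 2}| = o(n)$ concentrate exponentially if and only if for every $\delta > 0$ there is $c > 0$ such that $\PP(\Pi_n(\lceil cn \rceil) > \delta) \leq e^{-cn}$ for all large $n$.
\end{enumerate}
When one of these criteria holds, the limit of each sequence in the corresponding class is $\varphi_\rho$. When it fails, there is a counterexample with $\rho \leq 3$, only $\av$ and $\max$ as aggregation functions, all $W_i$ uniform on $\II$ and, in case (c), $|L_{n, 2}| \leq n$.
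\end{theor}

\noindent
Next we consider images. Let $X = (X_v)_{v \in \ZZ^d}$ be an $\II$-valued random field whose distribution is invariant under the shifts $(T^v x)_u := x_{u+v}$. For $n = \ell^d$ let $X^n$ be the restriction of $X$ to $[\ell]^d$, listed in any order. A Borel set $A \subseteq \II^{\ZZ^d}$ has {\em zero entropy} if
\[
\Ent\big( (\one_A(T^v X))_{v \in [\ell]^d} \big) = o(\ell^d) \quad \text{ as } \ell \to \infty.
\]
The events $\{X \in A\}$ with $A$ of zero entropy form the {\em Pinsker $\sigma$-algebra} of $X$.

\begin{theor}\label{images}
For these inputs, all homogeneous sequences with $\log |L_{n, 2}| = o(n)$ concentrate if and only if $X_0$ is independent of the Pinsker $\sigma$-algebra of $X$. In that case the limit is $\varphi_\rho$, with $\mu = \Law(X_0)$.
\end{theor}

\noindent
For an arbitrary input we still get concentration after conditioning on a few answers. Let $X^A$ denote $X$ conditioned on $X \in A$.

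\begin{cor}\label{pinning}
Let $\Sigma$ be a design in which $F_2$ is averaging, and let $\eps \in (0, 1)$. There is $C$ such that for all $n \geq C$, all $m \geq 2$ and every input $X$ in $\II^n$, one can choose at most $C \log m$ probes with the following property. All their cells $A$, apart from cells of total probability at most $\eps$, satisfy
\[
\PP\big(|\Out_\mcB(X^A) - \psi(\mcB, X^A)| > \eps\big) \leq \eps
\]
for every $\mcB$ with design $\Sigma$, $n$ input neurons and $m(\mcB) \leq m$.
\end{cor}

\begin{exam}\label{local dependence}{\bf (Dependency graphs)}
{\rm
Suppose that there is a graph on $[n]$, with all degrees less than $\Delta_n$, such that each $X_k$ is independent of the family of all $X_l$ with $l \neq k$ not adjacent to $k$. Then $p_t(k, \cdot) = p_0(k, \cdot)$ unless $k$ or a neighbour of $k$ has been probed, so
\[
\Pi_n(t) \leq \Delta_n t / n.
\]
If $\Delta_n$ is bounded, then criterion (c) holds. By Remark~\ref{source is homogeneous}, the case $\Delta_n = 1$ contains \cite[Theorem~3.3]{Kop}. If $\Delta_n s_n = o(n)$, then criterion (a) holds. So $\Delta_n = o(n/\log n)$ suffices for polynomial width.

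These bounds are sharp. Suppose that $\Delta_n = o(n)$ divides $n$. Split $[n]$ into blocks of size $\Delta_n$, and give all neurons of a block the same uniformly random value, independently for different blocks. Fix $c > 0$ and put $t_n := \lceil cn/\Delta_n \rceil$. A given block receives one of $t_n$ probes with probability at least $1 - e^{-c}$. By Jensen's inequality, $\EE \Pi_n(t_n) \geq (1 - e^{-c}) c_0$, where $c_0 > 0$ is the value of $\EE \Pi_X(1)$ for a single uniform variable. Section~\ref{proof of characterization} then gives a homogeneous sequence with $|L_{n, 2}| \leq 2^{t_n}$ that does not concentrate. With $\Delta_n = 1$, we see that no bound $e^{cn}$ on the width suffices, even for independent inputs. With $\Delta_n$ of order $n/\log n$, we get inputs for which concentration fails at polynomial width, although by (b) it holds at every width if only averages are used.
}\end{exam}

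\begin{exam}{\bf (Ising images)}
{\rm
Let $X$ be a stationary field, let $\mcF_r$ be generated by the $X_v$ with $\|v\|_\infty > r$, and suppose that $\bigcap_r \mcF_r$ is trivial. By reverse martingale convergence, $\eps_r := \EE \, d_W(\Law(X_0 \mid \mcF_r), \mu) \to 0$. Applying Jensen's inequality at the sites with no probe within distance $r$ gives
\[
\EE \Pi_n(t) \leq \eps_r + (2r+1)^d t/n.
\]
So all homogeneous sequences of subexponential width concentrate. Extremal Gibbs measures are tail trivial \cite[Theorem~7.7]{Geo}, so this includes the plus phase of the planar Ising model at every temperature. At low temperature, even the mean spin in a box deviates from its limit with probability at least $e^{-O(\sqrt{n})}$ \cite{Sch}. A direct union bound over the neurons would therefore not reach widths such as $e^{n^{2/3}}$.
}\end{exam}

\begin{exam}\label{necessity of thickness}{\bf (The necessity of thickness)}
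{\rm
Let $\rho = 2$, and take {\em any} sequence of weight vectors $w^n \in \II^n$ whose empirical measures do not form a thick set. Along a subsequence there are $r > 0$ and indices $k_n$ such that $w^n_{k_n}$ converges to some $w^*$ and $D_n := \{k : |w^n_k - w^n_{k_n}| < r\}$ has size $o(n)$. Give all neurons in $D_n$ the same value $V$, uniform on $[0, 1]$, and give the others independent uniform values in $[0, 1]$. Then $\Pi_n(t) \leq (t + |D_n|)/n$, so even criterion (c) holds. But with $F_2 = \max$ and $g_2(x, w) = x \max(0, 1 - 2|w - w^*|/r)$, the output tends to $V$. Thus it is not close to any sequence of constants.
}\end{exam}

\section{Proofs}

\noindent
A {\em test} is a nonrandom measurable function $f : [n] \times \II \to \II$. For $t \geq 0$ put
\[
S_t(f) := \int f \cdot (Z - p_t) \, d\lambda.
\]
Then $|S_t(f)| \leq 1$ and, simultaneously for all tests,
\begin{equation}\label{split}
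|S_0(f)| \leq \Pi_X(t) + |S_t(f)|.
\end{equation}
The fluctuations in the second layer will be expressed by quantities $S_0(f)$. The first term on the right of \eqref{split} is common to all neurons. The second has Gaussian tails for every input, by the next lemma. So a union bound is needed only for the second term.

\begin{lem}\label{sampling}
For every input $X$, $t \in \NN^+$, $a > 0$, test $f$ and finite nonempty set $\mcF$ of tests,
\[
\PP(|S_t(f)| > a) \leq 2e^{-ta^2/8} \qquad \text{and} \qquad
\EE \max_{f \in \mcF} |S_t(f)| \leq \sqrt{8 \ln(2|\mcF|)/t}.
\]
\end{lem}

\noindent
{\bf Proof.}
Let $R := \int fZ \, d\lambda - \frac{1}{t}\sum_{s \leq t} f(u_s)Z(u_s)$. Given $X$, the summands are independent with mean $\int fZ \, d\lambda$. So $\EE e^{yR} \leq e^{y^2/(2t)}$ for all real $y$, by Lemma~\ref{hoeffding}. The sum is $\mcG_t$-measurable, and hence $S_t(f) = R - \EE[R \mid \mcG_t]$. The Cauchy--Schwarz and Jensen inequalities give
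\[
\EE e^{yS_t(f)} \leq \big(\EE e^{2yR}\big)^{1/2} \big(\EE e^{-2yR}\big)^{1/2} \leq e^{2y^2/t}.
\]
Markov's inequality with $y = \pm ta/4$ proves the first claim. For $y > 0$ we also get $\exp(y \, \EE \max_f |S_t(f)|) \leq 2|\mcF| e^{2y^2/t}$, and optimizing over $y$ proves the second.
\hfill $\square$

\subsection{The upper bound}

We prove Theorem~\ref{bounds}(a). Fix $\Sigma$, $\mcN$ and $\eps$; all constants below depend only on these. Let $P$ give the values in the state determined by $X$. For $b \in L_2$ let $e_b$ be the empirical measure of $(g_2(X_k, w_{kb}))_{k \in [n]}$.

\begin{lem}\label{propagation}
There is $\eta \in (0, 1)$ such that $|P(o) - \psi_o| \leq \eps$ whenever $|P(b) - \psi_b| \leq \eta$ for all $b \in L_2$. If $F_3$ is averaging, then $\eta$ can be chosen so that up to $\eta|L_2|$ exceptional neurons $b$ are allowed.
\end{lem}

\noindent
{\bf Proof.}
Let $i \geq 3$. Since $g_i$ is uniformly continuous and $F_i$ is stable, any required bound on $\max_{b \in L_i}|P(b) - \psi_b|$ follows from a small enough bound in layer $i - 1$, regardless of widths and weights. Backward induction on $i$ gives the first statement.

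Suppose that $F_3$ is averaging. Let $\eps'$ be the bound required in layer 3, and let $\delta', N'$ be given by Definition~\ref{continuity notions}(c) for $F_3$ and $\eps'$. Decrease $\eta$ so that $\eta < 1/N'$, $\eta \leq \delta'/4$, and $g_3$ changes by at most $\delta'/2$ when its first argument changes by at most $\eta$. If $|L_2| < N'$, then there are no exceptional neurons. Otherwise, for each $c \in L_3$, the sequences $(g_3(P(b), w_{bc}))_{b \in L_2}$ and $(g_3(\psi_b, w_{bc}))_{b \in L_2}$ have mean absolute difference at most $\delta'/2 + 2\eta \leq \delta'$. This bounds the $d_W$-distance between their empirical measures, so $|P(c) - \psi_c| \leq \eps'$.
\hfill $\square$

\begin{lem}\label{second layer}
There are $\gamma > 0$ and $N$ such that if $n \geq N$, then almost surely every $b \in L_2$ with $d_W(e_b, \nu_b) \leq \gamma$ satisfies $|P(b) - \psi_b| \leq \eta$.
\end{lem}

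\noindent
{\bf Proof.}
If $F_2$ is averaging, this is Lemma~\ref{extension}. Otherwise $\mcN$ is thick, and that lemma gives $r > 0$ and $N$ such that $d_*(e_b, \nu_b) \leq r$ suffices. Let $\kappa \in (0, 1]$ be a lower bound for the infimum in the definition of thickness with radius $r/2$, and put $\gamma := \kappa r/3$.

As $n\nu_b \geq \Law(g_2(X_k, w_{kb}))$ for each $k$, almost surely $\supp e_b \subseteq \supp \nu_b$. Suppose that some $y \in \supp \nu_b$ is at distance more than $r$ from $\supp e_b$. The distance to $\supp e_b$ is a 1-Lipschitz function with integral 0 under $e_b$. It exceeds $r/2$ on $(y - r/2, y + r/2)$, so its integral under $\nu_b$ is at least $\kappa r/2 > \gamma$. Hence $d_W(e_b, \nu_b) \leq \gamma$ implies $d_*(e_b, \nu_b) \leq r$.
\hfill $\square$

\medskip

\noindent
Let $\mcH := \mcH_{\gamma/3}$. For $h \in \mcH$ choose a polynomial $Q_h(x, w)$ that is within $\gamma/6$ of $h \circ g_2$ on $\II^2$. Let $K \geq 1$ bound all $|\partial_x Q_h|$ on $\II^2$, and define tests
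\[
f_{b, h}(k, \theta) := K^{-1} \partial_x Q_h(\theta, w_{kb}).
\]
Since $Q_h(X_k, w) = Q_h(-1, w) + \int_{-1}^1 \partial_x Q_h(\theta, w) Z(k, \theta) \, d\theta$, we have
\begin{equation}\label{linearization}
\frac{1}{n} \sum_{k=1}^n \big( Q_h(X_k, w_{kb}) - \EE Q_h(X_k, w_{kb}) \big) = 2K S_0(f_{b, h}).
\end{equation}
The left side is within $\gamma/3$ of $\int h \, de_b - \int h \, d\nu_b$. By \eqref{net} and \eqref{split},
\begin{equation}\label{main estimate}
d_W(e_b, \nu_b) \leq \frac{2\gamma}{3} + 2K \Big( \Pi_X(t) + \max_{h \in \mcH} |S_t(f_{b, h})| \Big).
\end{equation}
Put $a := \gamma/(12K)$, and call $b$ {\em bad} if the maximum in \eqref{main estimate} exceeds $a$. By Lemma~\ref{sampling}, each $b$ is bad with probability at most $\beta := 2|\mcH|e^{-ta^2/8}$. If $\Pi_X(t) \leq a$, then by \eqref{main estimate} and Lemma~\ref{second layer}, almost surely every $b$ that is not bad satisfies $|P(b) - \psi_b| \leq \eta$.

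The probability that some neuron is bad is at most $|L_2|\beta$. By Markov's inequality, the probability that more than $\eta|L_2|$ neurons are bad is at most $\beta/\eta$. We use the second bound if $F_3$ is averaging and the first otherwise. Lemma~\ref{propagation} gives
\[
\PP(|P(o) - \psi_o| > \eps) \leq \PP(\Pi_X(t) > a) + m(\mcB)\beta/\eta.
\]
This proves Theorem~\ref{bounds}(a), with $\delta := \min(a, a^2/8)$ and $C := \max(N, 2|\mcH|/\eta)$.

\subsection{The lower bound}

We assign one hidden neuron to each informative pattern of answers. It is enough for these neurons to use reorderings of a single list of weights, and this is what will make the resulting sequences homogeneous. A {\em grid vector} of length $n$ is a reordering of $\big(\frac{2k-1}{n} - 1\big)_{k \in [n]}$. For a grid vector $w$ and a continuous $h : \II \to \II$ put
\[
V_{h, w} := \frac{1}{n} \sum_{k=1}^n \frac{1 + w_k}{2} \, h(X_k).
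\]
This is the value of a neuron with weights $w$ when $F_2 = \av$ and $g_2(x, y) = \frac{1+y}{2}h(x)$.

\begin{lem}\label{witness}
Let $\delta > 0$, $H := |\mcH_\delta|$ and $\eps := \delta/(16H^2)$. For every input $X$ and all $m, t \in \NN^+$, there are $h \in \mcH_\delta$ and grid vectors $w^1, \ldots, w^m$ such that
\[
U := \frac{1}{2} \max_{j \in [m]} \big|V_{h, w^j} - \EE V_{h, w^j}\big|
\]
satisfies $\PP(U > \eps) \geq \eps \min(1, m2^{-t}) \, \PP(\Pi_X(t) > \delta)$.
\end{lem}

\noindent
{\bf Proof.}
We first show that for all reals $d_1, \ldots, d_n$ some grid vector $w$ satisfies
\begin{equation}\label{rearrangement}
\Big| \frac{1}{n} \sum_k \frac{1 + w_k}{2} \, d_k \Big| \geq \frac{1}{4n} \sum_k |d_k|.
\end{equation}
We may assume that $d_1 \leq \ldots \leq d_n$. Let $\bar{d}$ be their mean and let
\[
G := \frac{1}{n^2}\sum_{k, l}|d_k - d_l| = \frac{2}{n^2} \sum_k (2k - 1 - n)d_k.
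\]
For the increasing and the decreasing grid vector, the expression inside the absolute value in \eqref{rearrangement} equals $\bar{d}/2 + G/4$ and $\bar{d}/2 - G/4$, respectively. One of these has absolute value $|\bar{d}|/2 + G/4$. Since $G \geq \frac{1}{n}\sum_k |d_k - \bar{d}| \geq \frac{1}{n}\sum_k |d_k| - |\bar{d}|$, we get \eqref{rearrangement}.

Let $\beta := \PP(\Pi_X(t) > \delta)$. By averaging, we can fix $t$ probes such that the cells on which $\Pi_X(t) > \delta$ have total probability at least $\beta$. For such a cell $A$ we have $\frac{1}{n}\sum_k d_W(\Law(X^A_k), \Law(X_k)) > 2\delta$. By \eqref{net}, some $h \in \mcH_\delta$ satisfies
\begin{equation}\label{informative cell}
\frac{1}{n}\sum_k \big|\EE h(X^A_k) - \EE h(X_k)\big| \geq \frac{\delta}{H}.
\end{equation}
Hence one $h$ satisfies \eqref{informative cell} for cells of total probability at least $\beta/H$. Keep the $m$ most probable of these cells, or all of them if there are fewer. Their total probability is at least $\min(1, m2^{-t})\beta/H$.

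For each kept cell $A$, apply \eqref{rearrangement} to $d_k = \EE h(X^A_k) - \EE h(X_k)$, and let the resulting vector be one of the $w^j$. Choose any remaining $w^j$ arbitrarily. For each kept cell we get $\EE[U \mid X \in A] \geq \delta/(8H) = 2H\eps$. As $U \leq 1$, it follows that $\PP(U > \eps \mid X \in A) \geq 2H\eps - \eps \geq H\eps$. Now sum over the kept cells.
\hfill $\square$

\medskip

\noindent
To obtain Theorem~\ref{bounds}(b), let the second layer compute $V_{h, w^1}, \ldots, V_{h, w^m}$. Take $F_3 = \max$ and $g_3(v, y) = |v - y|/2$, and give the $j^{th}$ connection to the output neuron the weight $\EE V_{h, w^j}$. The output is then $U$ and the predicted output is 0. There is one design for each $h \in \mcH_\delta$.

\subsection{Proof of Theorem~\ref{characterization}}\label{proof of characterization}

\begin{lem}\label{thick sets}
(a) If every sequence from a set $\mcN$ of measures has a subsequence that converges in $d_*$ to some measure, then $\mcN$ is thick.\\
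(b) Let $\mu$ be a measure and let $g : \II^2 \to \II$ be continuous. Let $G(\omega)$ be the image of $\mu \otimes \omega$ under $g$. Then $G$ is $d_*$-continuous and maps thick sets to thick sets.\\
(c) For a homogeneous sequence and inputs as in Theorem~\ref{characterization}, the measures $\nu_b$, for all $n$ and all $b \in L_{n, 2}$, form a thick set. Moreover, $\psi(\mcB_n, X^n) \to \varphi_\rho$.
\end{lem}

\noindent
{\bf Proof.}
(a) Otherwise there are $r > 0$, $\nu_j \in \mcN$ and $y_j \in \supp \nu_j$ with $\nu_j((y_j - r, y_j + r)) \to 0$. We may assume that $d_*(\nu_j, \nu) \to 0$ and $y_j \to y$. Then $y \in \supp \nu$. By weak convergence, the lower limit of these masses is at least $\nu((y - r/2, y + r/2)) > 0$, a contradiction.

(b) The map $G$ is weakly continuous, $\supp G(\omega) = g(\supp \mu \times \supp \omega)$, and $g$ is uniformly continuous. So $G$ is $d_*$-continuous. Given $r$, choose $r'$ so that $g$ changes by less than $r$ when both arguments change by less than $r'$. The open interval of radius $r$ around $g(x, w)$ then has $G(\omega)$-measure at least
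\[
\mu((x - r', x + r')) \cdot \omega((w - r', w + r')).
\]
Since $\{\mu\}$ is thick by (a), $G$ preserves thickness.

(c) By (H2) and the finiteness of each layer, the measures $\omega_b$ of all second layers satisfy the hypothesis of (a). As $\nu_b = G(\omega_b)$ with $g = g_2$, the $\nu_b$ form a thick set. We show by induction on $i$ that $\max_{b \in L_{n, i}} |\psi_b - \varphi_i| \to 0$. For $i = 2$ this is the continuity of $\widehat{F}_2 \circ G$ at $W_2$. For $i \geq 3$, the induction hypothesis and stability give
\[
\psi_b = F_i\big((g_i(\varphi_{i-1}, w_{ab}))_{a \in L_{n, i-1}}\big) + o(1),
\]
uniformly in $b \in L_{n, i}$. By (H2) and (b), applied with the point mass at $\varphi_{i-1}$, the empirical measure of the displayed sequence tends in $d_*$ to $\Law(g_i(\varphi_{i-1}, \zeta_i))$, uniformly in $b$. Its length tends to infinity, so Lemma~\ref{extension} completes the induction.
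\hfill $\square$

\begin{lem}\label{one probe}
For every input $X$ and $t \in \NN^+$ we have $\EE \Pi_X(t) \leq \big(2^t \, \EE \Pi_X(1)\big)^{1/2}$.
\end{lem}

\noindent
{\bf Proof.}
We have $\Cov(Z(u), Z(u')) = \EE[Z(u')(p_1(u) - p_0(u)) \mid u_1 = u']$. So every test $f$ satisfies
\[
\EE S_0(f)^2 \leq \iint |\Cov(Z(u), Z(u'))| \, d\lambda(u) \, d\lambda(u') \leq \EE \Pi_X(1).
\]
Fix $t$ probes, and for each cell $A$ let $f_A$ be the sign of $p_t - p_0$ when $X \in A$. Given these probes, the expectation of $\Pi_X(t)$ equals
\[
\sum_A \EE\big[\one_A(X) S_0(f_A)\big] \leq \sum_A \PP(X \in A)^{1/2} \big(\EE \Pi_X(1)\big)^{1/2} \leq \big(2^t \, \EE \Pi_X(1)\big)^{1/2}.
\]
Averaging over the probes proves the lemma.
\hfill $\square$

\medskip

\noindent
{\bf Sufficiency.}
By Lemma~\ref{thick sets}(c) and Theorem~\ref{bounds}(a), for every homogeneous sequence and $\eps > 0$ there are $\delta > 0$ and $C_0$ such that, for all large $n$ and all $t$,
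\begin{equation}\label{homogeneous bound}
\PP(|\Out_n - \varphi_\rho| > \eps) \leq \PP(\Pi_n(t) > \delta) + C_0 \, m(\mcB_n) e^{-\delta t}.
\end{equation}
For (a), take $t = \lceil Cs_n \rceil$ with $C$ so large that the last term tends to 0, and apply Markov's inequality to the first. For (b), we have $m(\mcB_n) = 1$. By Lemma~\ref{one probe} the upper limit of the left side is at most $C_0 e^{-\delta t}$ for every fixed $t$, so it is 0. For (c), take $t = \lceil cn \rceil$ with the $c$ that belongs to $\delta$. Both terms are then exponentially small.

\medskip

\noindent
{\bf Necessity.}
All coordinates have distribution $\mu$, so $\EE V_{h, w} = c_h := \frac{1}{2}\int h \, d\mu$ for every grid vector $w$. The empirical measures of grid vectors converge in $d_*$ to the uniform measure. Hence any choice of $h \in \mcH_\delta$ and of one grid vector $w(n)$ for each $n$ gives a homogeneous sequence with two layers and output $V_{h, w(n)}$. It belongs to each of the three classes. If it concentrates, then by boundedness its limit is $c_h$. If one of these sequences does not concentrate, we have the required counterexample. So we may assume that
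\begin{equation}\label{two layers converge}
V_{h, w(n)} \to c_h \ \text{ in probability, for all such $h$ and $w(n)$.}
\end{equation}

Suppose that criterion (b) fails. Then there is $\delta > 0$ with $\PP(\Pi_n(1) > \delta) \geq \delta$ for infinitely many $n$. Apply Lemma~\ref{witness} with $m = t = 1$. The same $h$ occurs for infinitely many $n$, which contradicts \eqref{two layers converge}.

For (a) and (c) we use one construction. Suppose that $\delta > 0$, positive integers $t_n$ and $m_n \to \infty$, and an infinite set $J$ of indices are given. For $n \in J$ apply Lemma~\ref{witness} with $t = t_n$ and $m = m_n$. Shrink $J$ so that $h$ does not depend on $n \in J$, and so that both $J$ and its complement in the index set are infinite. For $n \notin J$ take $m_n$ copies of one grid vector. Let the second layer of $\mcB_n$ compute the corresponding $m_n$ variables $V_{h, w}$. Take $F_3 = \max$ and $g_3(v, y) = |v - c_h|/2$, and let the weights into the output neuron form a grid vector. This sequence is homogeneous, with uniform $W_2$ and $W_3$. By \eqref{two layers converge}, its output tends to 0 in probability along the complement of $J$. So it can only concentrate at 0. On the other hand, with $\eps$ as in Lemma~\ref{witness},
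\begin{equation}\label{failure}
\PP(\Out_n > \eps) \geq \eps \min(1, m_n 2^{-t_n}) \, \PP(\Pi_n(t_n) > \delta) \quad \text{ for } n \in J.
\end{equation}

Suppose that $t_n \to \infty$ and $\EE \Pi_n(t_n) \not\to 0$. Choose $\delta$ and $J$ with $\PP(\Pi_n(t_n) > \delta) \geq \delta$ on $J$, and put $m_n := 2^{t_n}$. By \eqref{failure} the sequence does not concentrate. With $t_n = \lceil Cs_n \rceil$ this proves necessity in (a).

Finally, suppose that criterion (c) fails for $\delta$. Then there are $n_1 < n_2 < \ldots$ with $\PP(\Pi_{n_j}(\lceil n_j/j \rceil) > \delta) > e^{-n_j/j}$. Take $J := \{n_1, n_2, \ldots\}$, $t_{n_j} := \lceil n_j/j \rceil$ and $m_n := n$. The right side of \eqref{failure} is $e^{-o(n)}$ along $J$, so the sequence does not concentrate exponentially. Theorem~\ref{characterization} is proved.

\subsection{Proof of Theorem~\ref{images}}

Every sequence that is $o(n)$ is bounded by one that is $o(n)$ and tends to infinity. So by Theorem~\ref{characterization}(a) and the monotonicity of $\EE \Pi_n(t)$, it is enough to show that $X_0$ is independent of the Pinsker $\sigma$-algebra if and only if
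\begin{equation}\label{sublinear}
\EE \Pi_n(t_n) \to 0 \quad \text{ whenever } t_n = o(n).
\end{equation}

Assume \eqref{sublinear}, and let $A$ have zero entropy. Put
\[
\chi(\theta) := \Cov\big(\one_A(X), \one\{X_0 > \theta\}\big) \qquad \text{and} \qquad Y := (\one_A(T^v X))_{v \in [\ell]^d}.
\]
For $y \in \{0, 1\}^{[\ell]^d}$ define the test $f_y(v, \theta) := y_v \sgn \chi(\theta)$. By stationarity, $\EE S_0(f_Y) = \frac{1}{2}\int_{-1}^1 |\chi|$. Since $\Ent(Y) = o(n)$, we can choose positive integers $r_n, t_n$ with $\Ent(Y) = o(r_n)$, $r_n = o(t_n)$ and $t_n = o(n)$. Let $\mcY$ be the set of all $y$ with $\PP(Y = y) \geq 2^{-r_n}$. Then $|\mcY| \leq 2^{r_n}$, and $\PP(Y \notin \mcY) \leq \Ent(Y)/r_n$ by Markov's inequality. From \eqref{split} and Lemma~\ref{sampling} we get
\[
\frac{1}{2}\int_{-1}^1 |\chi| \ \leq \ \frac{\Ent(Y)}{r_n} + \EE \Pi_n(t_n) + \sqrt{8(r_n + 1)/t_n} \ \to \ 0.
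\]
As $\chi$ is right continuous, it vanishes identically. So $X_0$ is independent of $\{X \in A\}$.

Conversely, suppose that \eqref{sublinear} fails. Along a subsequence we then have $\EE \Pi_n(t_n) \geq a > 0$ with $t_n = o(n)$. We will turn the predictions made from the probes into a set of zero entropy.

For each $n$ in the subsequence, fix $t_n$ probes given which the expectation of $\Pi_n(t_n)$ is at least $a$. By \eqref{net}, after passing to a further subsequence, there is $h \in \mcH_a$ such that $h_0 := h - \int h \, d\mu$ satisfies
\[
\frac{1}{n} \sum_{v \in [\ell]^d} \EE \, \big| \EE[h_0(X_v) \mid \text{the answers}] \big| \geq a' := \frac{a}{|\mcH_a|}.
\]
Let $\sigma^n_v(X) \in \{-1, 1\}$ be the sign of the inner conditional expectation, with value 1 when it is 0. The vector $(\sigma^n_v(X))_{v \in [\ell]^d}$ takes at most $2^{t_n}$ values. Define
\[
\phi_n(x) := \frac{1}{n} \sum_{v \in [\ell]^d} \sigma^n_v(T^{-v}x).
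\]
By stationarity, $\EE[\phi_n(X) h_0(X_0)] = \frac{1}{n}\sum_v \EE[\sigma^n_v(X) h_0(X_v)] \geq a'$. Passing to a subsequence once more, $\phi_n$ converges weakly in $L^2(\Law(X))$ to a Borel function $\phi$ with $|\phi| \leq 1$ and
\begin{equation}\label{correlation}
\EE[\phi(X) h_0(X_0)] \geq a' > 0.
\end{equation}

\begin{lem}\label{level sets}
If $\PP(\phi(X) = c) = 0$, then $A_c := \{x : \phi(x) > c\}$ has zero entropy.
\end{lem}

\noindent
{\bf Proof.}
Let $\eta > 0$ and $k := \lceil \eta^{-2} \rceil$. By Mazur's lemma, there is a finite convex combination $\phi' = \sum_n \alpha_n \phi_n$ with $\|\phi' - \phi\|_2 \leq \eta$ that involves only indices with $t_n/n \leq \eta/k$.

Construct a random field $Y$ on $\ZZ^d$ as follows. Independently of $X$, choose $n = \ell^d$ with probability $\alpha_n$, and then a uniform offset $q \in [\ell]^d$. Write each $u \in \ZZ^d$ uniquely as $z + v$ with $z \in q + \ell\ZZ^d$ and $v \in [\ell]^d$, and put
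\[
Y_u := \sigma^n_v(T^z X) = \sigma^n_v(T^{-v} T^u X).
\]
For fixed $u$ and $n$ the position $v$ is uniform, so $\EE[Y_u \mid X] = \phi'(T^u X)$. For fixed $n$ and $q$, the restriction of $Y$ to a block $z + [\ell]^d$ takes at most $2^{t_n}$ values, and at most $(R/\ell + 2)^d$ blocks meet $[R]^d$.

Let $\overline{Y}$ be the average of $k$ such fields, made from the same $X$ with independent choices of $(n, q)$. Only finitely many choices are possible, so by counting values,
\[
\Ent\big((\overline{Y}_u)_{u \in [R]^d}\big) \leq \eta R^d + o(R^d) \quad \text{ as } R \to \infty.
\]
The variance of $\overline{Y}_u$ given $X$ is at most $1/k$, so $\EE|\overline{Y}_u - \phi(T^u X)| \leq 2\eta$ for every $u$. Therefore $\one\{\overline{Y}_u > c\}$ differs from $\one_{A_c}(T^u X)$ with probability at most
\[
\beta(\eta) := \PP\big(|\phi(X) - c| \leq \sqrt{\eta}\big) + 2\sqrt{\eta},
\]
which tends to 0 with $\eta$. The variables $\one_{A_c}(T^u X)$, $u \in [R]^d$, are determined by the $\overline{Y}_u$ and the indicators of these disagreements. Let $H_2$ be the binary entropy function. If $\beta(\eta) \leq 1/2$, then subadditivity of entropy gives
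\[
\limsup_{R \to \infty} R^{-d} \Ent\big((\one_{A_c}(T^u X))_{u \in [R]^d}\big) \leq \eta + H_2(\beta(\eta)).
\]
Now let $\eta \to 0$.
\hfill $\square$

\medskip

\noindent
The lemma applies to all but countably many $c$. If $X_0$ were independent of the Pinsker $\sigma$-algebra, then $\EE[\one_{A_c}(X) h_0(X_0)] = 0$ for all these $c$. Since $\phi = -1 + \int_{-1}^1 \one_{A_c} \, dc$ and $\EE h_0(X_0) = 0$, this would contradict \eqref{correlation}. Theorem~\ref{images} is proved.

\subsection{Proof of Corollary~\ref{pinning}}

Let $\delta$ and $C_0$ be given by Theorem~\ref{bounds}(a) for $\Sigma$, $\eps$ and the set of all measures. Put
\[
t := \big\lceil \delta^{-1}\ln(2C_0 m/\eps) \big\rceil \qquad \text{and} \qquad K := \big\lceil 4\delta^{-2}\eps^{-4} \big\rceil.
\]
For each $u$, $(p_s(u))_{s \geq 0}$ is a martingale with values in $[0, 1]$. Its increments are orthogonal, so $\sum_{j=0}^{K-1} \EE \int (p_{(j+1)t} - p_{jt})^2 \, d\lambda \leq 1$. Hence some $j < K$ satisfies
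\[
\EE \int |p_{(j+1)t} - p_{jt}| \, d\lambda \leq K^{-1/2} \leq \delta\eps^2/2.
\]
Fix the first $jt$ probes so that the same bound holds conditionally on them. This conditional expectation equals $\sum_A \PP(X \in A) \, \EE \Pi_{X^A}(t)$, where $A$ ranges over their cells. So the cells with $\EE \Pi_{X^A}(t) > \delta\eps/2$ have total probability at most $\eps$. For every other cell, $\PP(\Pi_{X^A}(t) > \delta) \leq \eps/2$. Also $C_0 m e^{-\delta t} \leq \eps/2$. For $n \geq C_0$, Theorem~\ref{bounds}(a) applied to $X^A$ now gives the required bound for every $\mcB$. The number of probes is at most $Kt$, which is at most $C\log m$ for some $C \geq C_0$ depending only on $\Sigma$ and $\eps$.

\begin{rem}{\bf (Explicit bounds and growing depth)}
{\rm
Suppose that $F_2 = \sigma \circ \av$. Suppose also that $\sigma$, all the functions $g_i(\cdot, w)$, and $F_3, \ldots, F_\rho$ (with the maximum norm) are $K$-Lipschitz. Then \eqref{linearization} holds with $g_2$ in place of $Q_h$, so $|P(b) - \psi_b| \leq 2K^2|S_0(f_b)|$ with a single test $f_b$ for each $b \in L_2$. Each later layer multiplies the largest error by at most $K^2$. By \eqref{split} and Lemma~\ref{sampling}, for all $n$ and $t$, all weights and all inputs,
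\[
\EE \, \big|\Out_\mcB(X) - \psi(\mcB, X)\big| \ \leq \ 2K^{2\rho - 2} \Big( \EE \Pi_X(t) + \sqrt{8\ln(2|L_2|)/t} \Big).
\]
So the number of layers may grow with $n$, and if $K \leq 1$ it may grow at any rate.
}\end{rem}

\end{document}
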